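# Overparameterization Is Necessary and Sufficient to Find Stationary Points of Regularized Neural GTD in Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural gradient temporal difference (GTD) learning evaluates a policy from off-policy data through a min-max game between two networks. We ask what width achieves when the networks are not linearized. We allow arbitrary bounded Lipschitz neurons with a smooth objective, in mean-field scaling. We count the queries needed to find an $\epsilon$-stationary pair, in the worst case over the neurons and the parameter dimension. For fixed positive regularization, width $O(\epsilon^{-1}\log(1/\epsilon))$ gives a bound polynomial in $1/\epsilon$, using an algorithm that also archives past neurons. If the value network has width at most $\epsilon^{-c}$, for an absolute constant $c>0$, no algorithm has such a bound, although exact stationary points exist. We also determine the optimal exponent of $1/\epsilon$ in the number of query rounds, and show that it is infinite without regularization. The results concern stationarity, not global optimality.

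## 1 Introduction

GTD methods [Sutton et al., 2009] stabilize off-policy evaluation by learning a second function alongside the value function. Wai et al. [2020] represent both by neural networks and write the regularized mean squared Bellman error (MSBE) as a nonconvex-nonconcave game. They prove global convergence, up to a dual approximation error, for very wide two-layer networks. In their proof, width keeps both networks close to their linearizations, so the features are effectively frozen.

This leaves open whether width helps when features are learned. For arbitrary neurons, global optimality is out of reach even in regression, and the natural target is a stationary point. Regression needs no width for that, since gradient descent on a smooth bounded loss takes $O(\epsilon^{-2})$ steps. We show that neural GTD is different.

Let $\gamma$ be the discount factor, $\bar\rho$ a bound on the importance ratios, and $\upsilon\in[0,1]$ the regularization parameter. Put
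$$p=\frac{\pi}{\arctan\big(\sqrt\upsilon/(1+\gamma\sqrt{\bar\rho})\big)},\tag{1}$$
with $p=\infty$ when $\upsilon=0$. For bounded Lipschitz neurons with a smooth objective, our contributions are:

- **Width is sufficient.** For $\upsilon>0$ and any $q>p$, we find an $\epsilon$-stationary pair of width $O(\epsilon^{-1}\log(1/\epsilon))$ in $O(\epsilon^{-q})$ rounds, in every dimension $d$. With pointwise smooth neurons, bounded parameters and a uniformly ergodic behavior chain, one trajectory of length $\tilde O(d/\epsilon^2)$ is enough.
- **Width is necessary.** If the primal network has width at most $\epsilon^{-1/130}$, no algorithm has a dimension-free polynomial query bound. If the output weights must also be stationary over a shared set of neurons, the width $1/\epsilon$ is optimal up to logarithms.
- **The exponent $p$ is optimal.** For $q<p$, no algorithm has a dimension-free bound of $\epsilon^{-q}$ rounds, at any width. In particular, the unregularized problem has no such polynomial bound.

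**Related Works.** Earlier stationarity results for nonlinear GTD use a linear dual or an inner maximization [Bhatnagar et al., 2009, Dai et al., 2018]. Global results use linearization [Cai et al., 2019, Wai et al., 2020] or a large output scale [Zhu et al., 2024]. Mean-field descent-ascent can oscillate [Mourrat and Pillaud-Vivien, 2026]. D'Orazio et al. [2025] solve games that are monotone in function space, assuming a convex set of outputs and an optimizer that removes a fixed fraction of the error in each subproblem. We assume neither.

General smooth min-max problems are intractable [Daskalakis et al., 2021, Bernasconi et al., 2026]. Those results do not address width. Our lower bounds reveal hidden directions one at a time, as in Carmon et al. [2020].

Our algorithm is a double oracle method [McMahan et al., 2003]; Oliehoek et al. [2018] use such methods with inexact responses. We combine it with Maurey's sampling argument [Pisier, 1981] and distance penalties in the spirit of Ekeland [1974]. The closest precedent for Lemma 4.1 is the quasi-orthogonality of Galerkin solutions on nested subspaces [Feischl, 2022, Gantumur, 2026]. Its proof uses a multiplier argument in the style of Zames and Falb [1968].

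## 2 Markov Decision Process

Consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$, reward $R$, target policy $\pi$ and behavior policy $\Pi$. Let $P^\pi$ and $R^\pi$ be the transition operator and mean reward under $\pi$. Fix $B\ge1$.

**H1.** *The behavior chain has a stationary distribution $\mu$. Also $|R|\le B$ and $\pi(a|s)\le\bar\rho\,\Pi(a|s)$.*

Norms of functions are taken in $L^2(\mu)$. Since $\mu P^\pi\le\bar\rho\mu$, Jensen's inequality gives $\|P^\pi\|\le\sqrt{\bar\rho}$. Hence $A=I-\gamma P^\pi$ has norm at most $\Lambda:=1+\gamma\sqrt{\bar\rho}$.

### 2.1 Off-policy Evaluation with Two Networks

Write $\bar\delta_f=Af-R^\pi$. The objective of Wai et al. [2020] is
$$J(f,g)=\langle g,\bar\delta_f\rangle-\tfrac12\|g\|^2+\tfrac\upsilon2\|f\|^2 .$$
Its maximum over all $g$ is the regularized MSBE, $J(f)=\frac12\|\bar\delta_f\|^2+\frac\upsilon2\|f\|^2$.

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, and let $\sigma_1,\sigma_2:\Theta\to L^2(\mu)$ be the primal and dual neurons. A neuron may be a whole subnetwork, and may contain its own signed output weight. The networks are
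$$f=\int\sigma_1\,d\nu_1,\qquad g=\int\sigma_2\,d\nu_2,$$
where $\nu_1,\nu_2$ are finitely supported probability measures. *Width* is the number of atoms. The first variations of the two players' losses are
$$U_1(\theta)=\langle A^*g+\upsilon f,\sigma_1(\theta)\rangle,\qquad U_2(\theta)=\langle g-\bar\delta_f,\sigma_2(\theta)\rangle .$$

**H2.** *Each $\sigma_j$ is continuously differentiable, $B$-Lipschitz and bounded in norm by $B$. For every pair of networks, $\nabla U_j$ is $B$-Lipschitz.*

Smooth architectures on bounded parameter sets satisfy H2 for some $B$. Exact ReLU units need not.

With $\mathcal P_\Theta$ the Euclidean projection, define
$$d_j(\theta)=\mathcal P_\Theta(\theta-\nabla U_j(\theta))-\theta,\qquad \mathsf{Grad}^2=\sum_{j=1}^2\int\|d_j\|^2d\nu_j .$$
A pair is **$\epsilon$-stationary** if $\mathsf{Grad}\le\epsilon$. For $m$ equally weighted neurons, $\mathsf{Grad}$ measures the displacement per neuron under one projected population GTD step of size $m$. This scaling prevents width from making the criterion trivial. If $\Theta$ is compact, Brouwer's theorem gives a pair with $\mathsf{Grad}=0$ at every width.

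For a finite set $\mathcal D$ containing the atoms of both networks, we measure stationarity of the weights by
$$\mathsf{Gap}_{\mathcal D}=\sum_{j=1}^2\Big(\int U_j\,d\nu_j-\min_{\mathcal D}U_j\Big).$$

**Queries.** A query at $\theta$ returns the germs of $\sigma_1,\sigma_2$ at $\theta$, and so all their derivatives there. A *round* is a batch of queries. Except in Theorem 3.2, the MDP is known. Our algorithm uses only values and first derivatives.

**Anchored Neural GTD.** For $\upsilon>0$, set $\kappa=\Lambda/\sqrt\upsilon$ and $\|(f,g)\|^2=\upsilon\|f\|^2+\|g\|^2$. Each player has $m$ slots, and the algorithm keeps a finite archive $\mathcal D\subset\Theta$.

A *plan* $X$ assigns a distribution on $\mathcal D$ to every slot. Averaging over each player's slots gives a pair of networks $z(X)$. A plan is *pure* if each slot holds a single point. For pure $Y$, let
$$\operatorname{dist}(X,Y)=\frac1m\sum_{\text{slots }r}\mathbb E_{\theta\sim X_r}\min\{1,\|\theta-Y_r\|\}.$$

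The algorithm maintains pure plans $X^1,\dots,X^{K+1}$, called anchors. *Game $k$*, for $0\le k\le K$, is the game $J(z(X))$ over plans, in which each player also pays its own slots' part of
$$c_k(X)=\lambda\sum_{l=1}^k\operatorname{dist}(X,X^l).$$
This is a convex-concave quadratic problem on a product of simplices. Let $G_k(X)$ be the duality gap of $X$ in this game.

> **Algorithm 1** (Anchored neural GTD)
>
> 1. **Input:** $\epsilon,\eta\in(0,1/2]$ and a nonempty archive. Let $K$ be least with $\eta^K\le\epsilon^2/(32B^2)$. Set $\lambda=\epsilon/(8K)$ and $m=\lceil12(1+\kappa^2)B^2/(\eta\lambda)\rceil$. Choose any anchors.
> 2. For $k=0,\dots,K$: if $G_k(X^{k+1})>\eta^k$, compute a saddle point $Y$ of game $k$. Reset $X^{k+1}$ to a pure plan whose slots lie in the corresponding supports of $Y$, with $(1+\kappa^2)\|z(X^{k+1})-z(Y)\|^2\le\eta^k/3$.
> 3. If $z(X^{K+1})$ has $\mathsf{Grad}\le\epsilon$, **return** it.
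> 4. For each neuron $\theta$ of each player $j$ in $X^{K+1}$, add $\theta+d_j(\theta)/(2B^2)$ to $\mathcal D$. Go to step 2.

**Remark 1.** Step 4 is a damped neural GTD step, and costs at most $2m$ new queries. The networks being trained have width at most $m$, but the archive grows. We make no convergence claim for plain descent-ascent.

## 3 Finding a Stationary Point

### 3.1 Wide Networks

**Theorem 3.1.** *Assume H1, H2 and $\upsilon\in(0,1]$, and let $q>p$. There are $\eta$ and $C$, depending only on $(q,\upsilon,\gamma,\bar\rho,B)$, such that Algorithm 1 uses $m\le C\epsilon^{-1}\log(1/\epsilon)$ and stops within $C\epsilon^{-q}$ rounds. Its output $(f,g)$ has $\mathsf{Grad}\le\epsilon$ and $\mathsf{Gap}_{\mathcal D}\le\epsilon$, where $\mathcal D$ is the final archive. Moreover,*
$$J(f)\le\min_{f'}J(f')+\epsilon+\tfrac12\min_{g'}\|g'-\bar\delta_f\|^2,\tag{2}$$
*where $f',g'$ range over networks of any width supported on $\mathcal D$.*

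The comparison class in (2) contains the initial features and every feature found in training. The last term plays the role of $\mathsf c_{\mathsf{nn}}$ in Wai et al. [2020], but involves only the returned $f$.

**Markov Samples.** Given a behavior trajectory, put $\rho_t=\pi(a_t|s_t)/\Pi(a_t|s_t)$. Let $J_n(f,g)$ be the average over $t<n$ of
$$\rho_tg(s_t)\Big[f(s_t)-\gamma f(s_{t+1})-R(s_t,a_t)-\tfrac12g(s_t)\Big]+\frac{\upsilon}{2\Lambda}\Big[\rho_tf(s_t)^2+\gamma\sqrt{\bar\rho}\,f(s_{t+1})^2\Big].$$

**H3.** *$\Theta$ lies in a ball of radius $B$. At every state, each neuron and its gradient are bounded by $B$, and the gradient is $B$-Lipschitz. The chain of transitions, with kernel $\tilde P$ and stationary law $\tilde\mu$, satisfies $t_{\rm mix}:=1+\sum_{k\ge0}\sup_x\|\tilde P^k(x,\cdot)-\tilde\mu\|_{\rm TV}<\infty$.*

**Theorem 3.2.** *Assume H1, H3, $\upsilon\in(0,1]$ and $q>p$. Run Algorithm 1 on $J_n$, using its empirical norms and enlarging $B$ by a factor depending only on $B,\bar\rho$. The width and round bounds of Theorem 3.1 hold. If*
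$$n\ge Ct_{\rm mix}^2\,\epsilon^{-2}\big(d\log(C/\epsilon)+\log(1/\zeta)\big),$$
*then with probability at least $1-\zeta$ the output has $\mathsf{Grad}\le2\epsilon$ and $\mathsf{Gap}_{\mathcal D}\le2\epsilon$ for the population objective.*

### 3.2 Lower Bounds on Width and Rounds

Fix any $\gamma\in(0,1)$ and $\bar\rho\ge1$. An *instance* is a finite MDP with an ergodic behavior chain, together with neurons, satisfying H1 and H2 with $B=1$. An *$(N,W)$-algorithm* may be randomized, makes at most $N$ rounds of at most $W$ queries, and returns networks with at most $W$ atoms in total and arbitrary probability weights.

**Theorem 3.3.** *Let $\upsilon\in(0,1]$ and let $q>0$ be arbitrary. For all sufficiently small $\epsilon$ and all $W$, consider an $(\epsilon^{-q},W)$-algorithm whose primal output has width at most $\epsilon^{-1/130}$. There is an instance with compact $\Theta$ on which its output has $\mathsf{Grad}>\epsilon$ with probability at least $0.9$.*

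Only the output is restricted. The bound therefore also covers training a wide network and then compressing it. We have not optimized the constant $1/130$.

**Proposition 3.4.** *Let $\upsilon\in(0,1]$. There is $c>0$ such that, for every $m$, some instance with $\Theta=\mathbb R$ has the following property. Every pair of networks of width at most $m$, with combined set of atoms $\mathcal N$, satisfies*
$$\mathsf{Grad}+\mathsf{Gap}_{\mathcal N}\ge\frac{c}{m\log(2m)} .$$

**Theorem 3.5.** *Let $\upsilon\in[0,1]$ and $0<q<p$. For all sufficiently small $\epsilon$, all $W$ and every $(\epsilon^{-q},W)$-algorithm, there is an instance with compact $\Theta$ on which the output has $\mathsf{Grad}>\epsilon$ with probability at least $0.9$.*

**Discussion.** Theorems 3.1 and 3.3 show that the least width allowing a dimension-free polynomial query bound is $\epsilon^{-\Theta(1)}$. Proposition 3.4 shows that the width in Theorem 3.1 is optimal, up to logarithms, for its two stationarity guarantees together. Theorem 3.5 shows that regularization sets the degree of the polynomial, since $p\sim\pi\Lambda/\sqrt\upsilon$ as $\upsilon\to0$.

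The instances in Theorems 3.3 and 3.5 use specially constructed neurons. Their dimension exceeds the number of rounds, so they do not exclude bounds polynomial in both $d$ and $1/\epsilon$.

## 4 Proof Sketches

We state the two main lemmas here. The appendices contain complete proofs.

**Progress on a growing archive.** For $z=(f,g)$, define
$$\Phi(z)=z+Sz+(0,R^\pi),\qquad S(f,g)=(\upsilon^{-1}A^*g,-Af).$$
In the weighted norm, $S$ is skew-adjoint and $\|S\|\le\kappa$. Thus $\Phi$ is $\ell$-Lipschitz with $\ell^2=1+\kappa^2$. Expanding the quadratics gives
$$J(f,g')-J(f',g)=\langle\Phi(z),z-z'\rangle-\tfrac12\|z-z'\|^2.\tag{3}$$

The value of the game can rise or fall when the archive grows. The next lemma replaces the missing descent argument. Put $\alpha=2/p$, so that $\kappa=\cot(\pi\alpha/2)$.

**Lemma 4.1.** *Take $n\ge1$, points $z_0,\dots,z_n$ and reals $a_0,\dots,a_n$. Let $\psi_{ts}=\langle\Phi(z_t),z_s-z_t\rangle+a_s-a_t$. Suppose $\psi_{ts}\ge0$ for $s\le t$, and $\psi_{ts}\ge-\Gamma$ for all $s,t$. Then*
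$$\alpha\sum_{t=1}^n\psi_{t,t-1}+\frac1{2\pi}\sum_{t=1}^n\|z_t-z_{t-1}\|^2\le\Gamma(en)^{1-\alpha}.$$

Sampling a plan once has error of order $m^{-1/2}$, which would require width $\epsilon^{-2}$. A penalty anchored at the sample keeps the next saddle point nearly pure, so sampling it has smaller variance. Each anchor reduces the squared error by a factor $O(1/(\lambda m))$, and Lemma 4.1 limits how often each anchor is reset.

**A game with hidden keys.** On a complex Euclidean space $E$, let $\langle\cdot,\cdot\rangle$ be the real part of the Hermitian product. From here on, except in Appendix A, $\kappa>0$ is a free parameter. For $H:\Theta_0\to E$ and $\iota_1,\iota_2\in\{0,1\}$, define
$$V_j(\theta)=\langle\iota_j\bar H_j-\mathrm i\kappa\bar H_{j'},H(\theta)\rangle,\qquad \bar H_j=\int H\,d\nu_j,\qquad j'=3-j.\tag{4}$$

**Lemma 4.2.** *Let $0<q<\pi/\arctan(\max_j\iota_j/\kappa)$, where $\pi/0=\infty$. There are $\varrho\in(0,1/2]$, $b>\varrho^{-q}$ and $C$ such that the following holds for all large $L$ and all $W$.*

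*There is a product $\Theta_0$ of $M\ge b^L$ centered Euclidean balls with radii $\varrho_k\in[\varrho^L,1]$. There are random unit vectors $e_k$ and a $C^1$ map $H$, determined by them, into a fixed finite-dimensional space $E$. Let $D_k$ be the derivative along the displacement $\varrho_ke_k-\theta_k$ in block $k$. Call $\theta$ early if $\langle e_M,\theta_M\rangle<\varrho_M/4$. Then:*

*(a) $\|H\|\le4$, $H$ is $CL^2$-Lipschitz, and $DH$ is $CL^3\varrho^{-L}$-Lipschitz. For all $\nu_1,\nu_2$, the gradient $\nabla V_j$ is $CL^3$-Lipschitz and its $k$th block has norm at most $C\varrho_k$.*

*(b) An $(M-1,W)$-algorithm querying $H$ returns only early points with probability at least $0.9$.*

*(c) If $\nu_1,\nu_2$ are supported on early points, then $\int(-D_kV_j)_+\,d\nu_j\ge L^{-4}\varrho_k^2$ for some $j,k$.*

Embedding this game in an MDP gives Theorem 3.5. When $\iota_1=\iota_2=0$, the lemma allows every $q$. For Theorem 3.3 we make a narrow network play that harder game even though $\upsilon>0$. We tensor its neurons with a narrow Gaussian feature map. A small number of neurons then splits into tiny, almost orthogonal clusters, and the regularizer barely changes when a cluster is translated.

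## 5 Conclusions

For general smooth neurons and fixed positive regularization, polynomial width is necessary and sufficient for a dimension-free polynomial query bound on stationary points of neural GTD. The optimal exponent for the number of rounds is (1). Three questions remain open: the exact width exponent when only $\mathsf{Grad}$ is controlled, whether the archive can be removed, and what holds for particular architectures.

## A Proofs of Theorems 3.1 and 3.2

### A.1 Proof of Lemma 4.1

Write $(1-x)^\alpha=1-\sum_{k\ge1}w_kx^k$. The $w_k$ are nonnegative and sum to one, and $w_1=\alpha$. Reading indices modulo $n+1$, set
$$Q=-\sum_{t=0}^n\sum_{k\ge1}w_k\psi_{t,t-k}.$$
The terms with $k\le t$ are nonpositive, so
$$Q\le-\alpha\sum_{t=1}^n\psi_{t,t-1}+\Gamma\sum_{t=0}^n\sum_{k>t}w_k .$$
The last double sum is the coefficient of $x^n$ in $(1-x)^{\alpha-2}$. It equals $\prod_{l=1}^n(1+\frac{1-\alpha}l)\le(en)^{1-\alpha}$.

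The $a_t$ and the constant part of $\Phi$ cancel around the cycle, so
$$Q=\sum_t\Big\langle z_t+Sz_t,\ z_t-\sum_kw_kz_{t-k}\Big\rangle .$$
Take the unitary discrete Fourier transform, with frequencies $\omega\in(-\pi,\pi]$, and put $\zeta=(1-e^{-\mathrm i\omega})^\alpha$. Skew-adjointness gives
$$Q\ge\sum_\omega(\operatorname{Re}\zeta-\kappa|\operatorname{Im}\zeta|)\|\hat z(\omega)\|^2 .$$
Let $x=|1-e^{-\mathrm i\omega}|\le\min\{2,|\omega|\}$. For $\omega\ne0$ we have $|\arg\zeta|=\alpha(\pi-|\omega|)/2$. Hence
$$\operatorname{Re}\zeta-\kappa|\operatorname{Im}\zeta|=x^\alpha\frac{\sin(\alpha|\omega|/2)}{\sin(\alpha\pi/2)}\ge\frac x2\cdot\frac{|\omega|}\pi\ge\frac{x^2}{2\pi}.$$
Parseval's identity gives $Q\ge\frac1{2\pi}\sum_{t=1}^n\|z_t-z_{t-1}\|^2$. ∎

### A.2 Proof of Theorem 3.1

Write $|X-Y|=\|z(X)-z(Y)\|$ and
$$\psi_k(X,Y)=\langle\Phi(z(X)),z(Y)-z(X)\rangle+c_k(Y)-c_k(X).$$
A plan $Y$ is a saddle point of game $k$ exactly when $\psi_k(Y,\cdot)\ge0$. By (3), $G_k(X)=\max_Z\{-\psi_k(X,Z)-\frac12|X-Z|^2\}$. From the definition,
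$$\begin{gathered}\psi_k(X,Y)+\psi_k(Y,X)=-|X-Y|^2,\\ |\psi_k(X,Z)-\psi_k(Y,Z)+\psi_k(Y,X)|\le\ell|X-Y||X-Z|.\end{gathered}\tag{5}$$
If $Y$ is a saddle point, the second relation implies
$$G_k(X)\le\psi_k(Y,X)+\tfrac{\ell^2}2|X-Y|^2.\tag{6}$$

**Resets are possible.** We show by induction on $k$ that $G_k(X^{k+1})\le\eta^k$ after level $k$ of step 2. Let $Y$ be a saddle point computed at level $k\ge1$. Test the bound $G_{k-1}(X^k)\le\eta^{k-1}$ with $Y$. By (5),
$$\psi_k(Y,X^k)+\tfrac12|Y-X^k|^2+\lambda\operatorname{dist}(Y,X^k)\le\eta^{k-1},\tag{7}$$
and all three terms are nonnegative.

Sample the slots of $Y$ independently to obtain a pure plan $X$. Since $\|\sigma_j(\theta)-\sigma_j(\theta')\|^2\le4B^2\min\{1,\|\theta-\theta'\|\}$,
$$\mathbb E|X-Y|^2\le\frac{4B^2}m\operatorname{dist}(Y,X^k)\le\frac{\eta^k}{3\ell^2}.$$
For $k=0$, the bound $2B^2/m$ gives the same conclusion. So the required pure plan exists, and the method of conditional expectations finds it.

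The function $\psi_k(Y,\cdot)$ is affine, separable over slots, and minimized at $Y$. Therefore $\psi_k(Y,X)=0$, and (6) gives $G_k(X)\le\eta^k$.

**Counting resets.** A new *$k$-epoch* starts in the first round and in every round in which one of $X^1,\dots,X^k$ is reset. Within a $k$-epoch, $c_k$ is fixed. Let $Y_0,\dots,Y_n$ be the saddle points of game $k$ computed during it. The archive only grows, so $\psi_k(Y_t,Y_s)\ge0$ for $s\le t$.

For $k\ge1$, (5) and (7) give
$$-\psi_k(Y_t,Y_s)\le-\psi_k(X^k,Y_s)+\psi_k(X^k,Y_t)+\ell|Y_t-X^k||Y_t-Y_s|\le6\ell\eta^{k-1}.$$
For $k=0$, H1 and H2 bound the left side by a constant. Thus Lemma 4.1 applies with $\Gamma=C\eta^{k-1}$, where $C$ does not depend on $\eta$.

Let $X$ be the anchor obtained from $Y_{t-1}$. When $Y_t$ is computed, $G_k(X)>\eta^k$. Use (6), then (5) with $\psi_k(Y_{t-1},X)=0$:
$$\eta^k<\psi_k(Y_t,Y_{t-1})+\tfrac32\ell^2\big(|Y_t-Y_{t-1}|^2+|X-Y_{t-1}|^2\big).$$
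The last square contributes at most $\eta^k/2$. Summing over $t$ and applying Lemma 4.1 gives $n\eta^k\le C\eta^{k-1}n^{1-\alpha}$. Hence a $k$-epoch contains at most $n+2\le(C/\eta)^{1/\alpha}$ epochs of level $k+1$.

**Every round after the first has a reset.** Suppose $X=X^{K+1}$ has $\mathsf{Grad}>\epsilon$. Let $X^+$ be the pure plan produced by step 4, and put $\beta=1/(2B^2)$. Projection gives $\langle\nabla U_j,d_j\rangle\le-\|d_j\|^2$. By H2,
$$-\psi_K(X,X^+)-\tfrac12|X-X^+|^2\ge\tfrac\beta2\mathsf{Grad}^2-\sqrt2K\lambda\beta\,\mathsf{Grad}\ge\tfrac\beta4\epsilon^2>\eta^K .$$
So some anchor is reset in the next round, and there are at most $(C/\eta)^{(K+1)/\alpha}$ rounds.

We have $K=2\log(1/\epsilon)/\log(1/\eta)+O(1)$. The exponent of $1/\epsilon$ is therefore $p(1+\log C/\log(1/\eta))$, which is at most $q$ for a small constant $\eta$. For this $\eta$, $m=O(\epsilon^{-1}\log(1/\epsilon))$.

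**The output.** In every slot, move mass $t=\epsilon/(16B^2)$ to a minimizer of $U_j$ over $\mathcal D$. Testing $G_K\le\eta^K$ with this plan gives
$$t(\mathsf{Gap}_{\mathcal D}-2K\lambda)-4B^2t^2\le\eta^K,$$
so $\mathsf{Gap}_{\mathcal D}\le\epsilon$. By (3), $J(f,g')\le J(f',g)+\epsilon\le J(f')+\epsilon$. Since $J(f,g')=J(f)-\frac12\|g'-\bar\delta_f\|^2$, this proves (2). ∎

### A.3 Proof of Theorem 3.2

Let $x^2$, $y^2$ and $\|g\|_n^2$ be the averages of $\rho_tf(s_t)^2$, $f(s_{t+1})^2$ and $\rho_tg(s_t)^2$. Put $\|f\|_n^2=(x^2+\gamma\sqrt{\bar\rho}\,y^2)/\Lambda$. By Cauchy–Schwarz, the bilinear part of $J_n$ is at most
$$\|g\|_n(x+\gamma\sqrt{\bar\rho}\,y)\le\Lambda\|g\|_n\|f\|_n .$$
So $J_n$ has the same form as $J$ on two empirical Hilbert spaces, with the same $\Lambda$. H3 implies H2 there with a larger constant, and Section A.2 applies unchanged.

Each empirical $U_j(\theta)$, and each of its unit directional derivatives, is a convex combination of trajectory averages of functions from one fixed family. That family is indexed by $\Theta^3\times S^{d-1}$, is uniformly bounded, and is Lipschitz in its index. Its stationary means give the population quantities, because $\mathbb E[\rho_t\mid s_t]=1$.

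We use the argument of Glynn and Ormoneit [2002]. For $|h|\le1$, the Poisson solution $\sum_k(\tilde P^kh-\tilde\mu h)$ is bounded by $2t_{\rm mix}$. The centered sum of $h$ is thus a martingale with increments at most $4t_{\rm mix}$, plus a remainder at most $4t_{\rm mix}$. By Azuma's inequality, its average exceeds $u+4t_{\rm mix}/n$ in absolute value with probability at most $2\exp(-nu^2/(32t_{\rm mix}^2))$.

A union bound over a net of $(C/\epsilon)^{4d}$ indices makes all errors in $U_j$ and $\nabla U_j$ at most $\epsilon/4$, simultaneously for all networks. Projection is nonexpansive, so $\mathsf{Grad}$ and $\mathsf{Gap}_{\mathcal D}$ each change by at most $\epsilon$. ∎

## B Proof of Lemma 4.2

Choose $a\in(0,1)$ with $a<2/q$ and $\kappa\tan(\pi a/2)>\max_j\iota_j$.

### B.1 An ordered family of vectors

We claim that, for every integer $b\ge2$, there are vectors $h_0,\dots,h_b$ of norm at most one with
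$$\langle(\iota_j-\mathrm i\kappa)h_t,h_s-h_t\rangle\ge\Delta:=c_0b^{-a}\qquad(s<t,\ j=1,2),\tag{8}$$
where $c_0\in(0,1]$ does not depend on $b$.

For $\operatorname{Re}\zeta\ge0$, we have $\int_0^\infty(1-e^{-\zeta\omega})\omega^{-1-a}d\omega=\Gamma(1-a)\zeta^a/a$. Hence a positive multiple $\mathfrak m$ of $\omega^{-1-a}d\omega$ satisfies
$$\vartheta(x):=\int(1-e^{-\mathrm i\omega x})\,d\mathfrak m=\tfrac12|x|^a\big(1+\mathrm i\operatorname{sgn}(x)\tan(\pi a/2)\big).$$
Let $h(x)=e^{\mathrm i\omega x}-e^{\mathrm i\omega}\in L^2(\mathfrak m)$. Then
$$\int h(y)\overline{h(x)}\,d\mathfrak m=\vartheta(1-y)+\vartheta(x-1)-\vartheta(x-y).$$
So $\|h(x)\|^2=(1-x)^a$ on $[0,1]$. For $0\le x<y\le1/2$,
$$\langle(\iota_j-\mathrm i\kappa)h(y),h(x)-h(y)\rangle=\frac{\kappa\tan(\pi a/2)-\iota_j}2\big[(y-x)^a-(1-x)^a+(1-y)^a\big].$$
The bracket is at least $(1-a)(y-x)^a$, since $1-y\ge y-x$. Taking $h_t=h(t/(2b))$ proves (8).

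Set $\varrho^2=\Delta/(64(1+\kappa))$. Since $aq<2$, we can fix $b$ so large that $b>\varrho^{-q}$. Constants below may depend on $a,b,\kappa$, but not on $L$ or $W$.

### B.2 Construction

The internal nodes of a tree are the words $v$ over $\{0,\dots,b-1\}$ of length $|v|<L$. Each has children $v0,\dots,vb$, and children that are not internal are leaves. A *key* is a pair $(v,c)$ with $v$ internal and $1\le c\le b$. Number the keys $1,\dots,M$ in the depth-first order of the children $vc$. Then $M\ge b^L$.

Key $k=(v,c)$ has radius $\varrho_k=\varrho^{|v|}$ and block $\theta_k=\varrho_kx_k$, with $x_k$ in the unit ball of $\mathbb R^{d_0}$. Draw the $e_k$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Put $y_k=\langle e_k,x_k\rangle$, $y_0=1$, and
$$\phi(y)=(y-\tfrac14)_+^2,\quad\chi(y)=(4y-3)_+^2,\quad\tau=L^{-2},\quad\varsigma=\frac1{2b},\quad\beta^2=\frac{\kappa\varsigma}{4(1+\kappa)}.$$

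A random walk starts at the root. From $v$ it enters child $c$ with probability
$$p_{v,c}=\chi(y_{(v,c)})\prod_{c'>c}\big(1-\chi(y_{(v,c')})\big),$$
where the first factor is $1$ for $c=0$. Let $P_v(\theta)$ be the probability that it visits $v$. Write $k\in v$ for the keys at $v$, and define
$$\begin{aligned}Q_v&=\varsigma\sum_{k\in v}\big[\phi(y_k)+\phi(y_{k-1})(1+y_k)-2\big]\in[-1,0],\\ T_v&=\Big(\sum_cp_{v,c}h_c,\ \ 1+\mathrm iQ_v,\ \ \big(\beta\phi(y_k)e_k+\mathrm i\beta\tau x_k\big)_{k\in v}\Big),\\ H&=\bigoplus_{v\text{ internal}}\varrho^{|v|}P_vT_v .\end{aligned}$$

The first part of $T_v$ draws both players to the last available child. The second rewards moving toward a key once its predecessor has been found. The third pulls each player toward keys its opponent has found.

We have $\|T_v\|\le2$, and
$$V_j=\sum_v\varrho^{2|v|}P_v\langle F_{j,v},T_v\rangle,\qquad F_{j,v}=\iota_j\!\int\! P_vT_v\,d\nu_j-\mathrm i\kappa\!\int\! P_vT_v\,d\nu_{j'},$$
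with $\|F_{j,v}\|\le2(1+\kappa)$.

### B.3 Parts (a) and (b)

The successor of a key at depth $l$ has depth at least $l-1$. So $P_vT_v$ depends only on blocks of depth at most $|v|+1$. The transition probabilities at each node sum to one. Along a unit-speed segment, the product rule therefore gives
$$\sum_{|v|=l}\|(P_vT_v)'\|\le CL\varrho^{-l},\qquad\sum_{|v|=l}\|(P_vT_v)''\|\le CL^2\varrho^{-2l},$$
the second almost everywhere. Summing with weights $\varrho^l$ or $\varrho^{2l}$ gives the Lipschitz bounds. Also $\|H\|\le2\sum_l\varrho^l\le4$.

The variable $x_k$ affects only its own node, that node's descendants, and the node of key $k+1$. Hence $\|\nabla_{x_k}V_j\|\le C\varrho_k^2$. This proves (a).

For (b), answer the queries of round $t$ as if $\phi(y_k)=\chi(y_k)=0$ for all $k\ge t$. These answers depend only on $e_1,\dots,e_t$. They are the true germs whenever $y_k<1/4$ for all $k\ge t$. Treat the output as round $M$.

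Under these answers, the points of round $t$ are independent of $e_t,\dots,e_M$. By Hoeffding's inequality, the probability that some point of some round $t$ has $y_k\ge1/4$ for some $k\ge t$ is at most $WM^2e^{-d_0/32}$. Choose $d_0$ to make this at most $0.1$. Outside that event the true run is identical, and its output is early.

### B.4 Part (c)

Suppose instead that
$$\int(-D_kV_j)_+\,d\nu_j\le\tau^2\varrho_k^2\quad\text{for all }j,k.\tag{9}$$
We construct a path from the root along which each player's mass $m_j(v)=\int P_v\,d\nu_j$ falls by $O(\tau)$ per step. Since $L\tau\to0$, we may assume inductively that $m_j(v)\ge1-\Delta/(4(1+\kappa))\ge1/2$ at the current node $v$.

**The derivative at a key.** Fix $k=(v,c)$, and write $y=y_k$ and $u=(4y-3)_+$. Along $D_k$ we have $\dot y=1-y\ge0$. A bar with subscript $j$ denotes integration against $P_v\,d\nu_j$. There are three contributions.

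1. At every node $v'$, the coefficient of $Q_{v'}$ in $\langle F_{j,v'},T_{v'}\rangle$ is at most $-\kappa m_{j'}(v')$. Every $Q_{v'}$ is nondecreasing in $y$, and $\dot Q_v\ge\varsigma(\phi'(y)+\phi(y_{k-1}))(1-y)$.

2. The third part of $T_v$ contributes
$$\beta^2\big[\phi(y)(\iota_j\bar\phi_j+\kappa\tau\bar y_{j'})+\iota_j\tau^2\langle\bar x_j,x_k\rangle-\kappa\tau\bar\phi_{j'}\,y\big]$$
to $\langle F_{j,v},T_v\rangle$.

3. Put $\omega=2u/(1+u)$. Then $\dot p_{v,s}=-\omega p_{v,s}$ for $s<c$, and this mass moves to child $c$. Conditional on entering a child, the deeper terms of $\varrho_k^{-2}V_j$ total at most $4(1+\kappa)\varrho^2/(1-\varrho^2)\le\Delta/8$ in absolute value.

Let $F_j$ be the first component of $F_{j,v}$, and put $I_j=\sum_{s<c}p_{v,s}(\langle F_j,h_s-h_c\rangle-\Delta/4)$. Then $|I_j|\le3(1+\kappa)$, and the three contributions give
$$-\frac{D_kV_j}{\varrho_k^2}\ge P_v\Big\{(1-y)\Big[\frac{\kappa\varsigma}4\big(\phi'(y)+\phi(y_{k-1})\big)+\kappa\beta^2\tau\bar\phi_{j'}\Big]+\omega I_j\Big\}-\tau^2.\tag{10}$$

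**The players agree on each key.** Say that $\theta$ *holds* $k$ if $u>u_0:=\kappa\varsigma/(384(1+\kappa))$.

If $\theta$ does not hold $k$, then $1-y\ge1/8$. Since $\phi'(y)\ge1$ whenever $u>0$, the term $\omega I_j$ cancels at most half of the $\phi'$ term in (10). Integrating and using (9),
$$\int_{\text{not holding }k}P_v\big[\phi'(y_k)+\phi(y_{k-1})+\tau\bar\phi_{j'}\big]d\nu_j=O(\tau^2).\tag{11}$$

Split $m_j(v)=m_j^++m_j^-$ into its holding and non-holding parts. Since $\bar\phi_{j'}\ge m_{j'}^+/4$, (11) gives $m_j^-m_{j'}^+=O(\tau)$ for both $j$. There are two cases.

- If $m_1^-\ge1/4$, then $m_2^+=O(\tau)$, so $m_2^-\ge1/4$ and $m_1^+=O(\tau)$. Call the key *closed*.
- Otherwise $m_1^+\ge1/4$, and the same reasoning gives $m_1^-,m_2^-=O(\tau)$. Call the key *open*.

**The players enter the last open child.** Let $t$ be the largest index of an open key at $v$, or $0$ if there is none. For $s>t$, closedness, (11) and $\chi\le\phi'$ give $m_j(vs)=O(\tau)$.

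If $t\ge1$, apply (10) to key $(v,t)$. On holding points $\omega\ge u_0$, and the other points have $P_v\nu_j$-mass $O(\tau)$. So (9) implies $\int P_vI_j\,d\nu_j\le O(\tau)$. Put
$$r_j=\sum_sm_j(vs)(h_s-h_t),\qquad\Sigma=\sum_j\sum_{s<t}m_j(vs).$$
We have shown that $\sum_j\langle F_j,r_j\rangle\le\Delta\Sigma/4+O(\tau)$.

Let $F_j^*=(\iota_jm_j(v)-\mathrm i\kappa m_{j'}(v))h_t$. The skew terms cancel, so
$$\sum_j\langle F_j-F_j^*,r_j\rangle=\sum_j\iota_j\|r_j\|^2\ge0 .$$
By (8) and the inductive mass bound, $\langle F_j^*,h_s-h_t\rangle\ge\Delta/2$ for $s<t$. Hence $\sum_j\langle F_j,r_j\rangle\ge\Delta\Sigma/2-O(\tau)$.

It follows that $\Sigma=O(\tau)$, so $m_j(vt)\ge m_j(v)-O(\tau)$. The path continues to $vt$ and eventually reaches a leaf.

**Contradiction.** Let $k$ be the last key used by the path, or $0$ if it uses none. No early point holds key $M$, so $k<M$. Key $k+1$ lies at a node on the path and is closed, as the following cases show.

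- If $k=(v,b)$ and $v=v'c$, the next key is $(v',c+1)$.
- If $k=(v,t)$ with $t<b$ and $|v|=L-1$, the next key is $(v,t+1)$.
- Otherwise the path continues through children $0$, and the next key is the first one at its last internal node.

Thus a set of $\nu_1$-mass $1-O(L\tau)$ has $\phi(y_k)\ge1/4$. At the node $v''$ of key $k+1$, the non-holding points have $P_{v''}\nu_1$-mass $1-O(L\tau)$. The left side of (11) for key $k+1$ and $j=1$ is therefore at least $1/4-O(L\tau)$. This contradicts (11) for large $L$. ∎

## C Proofs of Theorem 3.5 and Proposition 3.4

**Lemma C.1.** *For every $\Lambda'\in(1,\Lambda)$ and finite-dimensional real Euclidean space $E$, there is a finite zero-reward MDP that satisfies H1 and has an ergodic behavior chain, with a linear isometry $h\mapsto f_h\in L^2(\mu)$ such that $\langle f_{h'},Af_h\rangle=\Lambda'\langle h',h\rangle$.*

*Proof.* States are pairs $(l,\xi)$ with $0\le l<n$ and $\xi\in\{\pm1\}^{\dim E}$. The action "advance" increases $l$ by one. The action "reset" sets $l=0$ and draws a fresh uniform $\xi$. At $l=n-1$ both actions reset.

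The target advances with probability $x\in(0,1)$ and the behavior policy with probability $x/\bar\rho$. The stationary level probabilities are $\mu_l\propto(x/\bar\rho)^l$, with $\xi$ uniform. Set $f_h(l,\xi)=(-1)^l\langle h,\xi\rangle/\sqrt{n\mu_l}$. This is an isometry, and
$$\langle f_{h'},P^\pi f_h\rangle=-(1-1/n)\sqrt{x\bar\rho}\,\langle h',h\rangle .$$
Choose $n$ and $x$ to obtain $\Lambda'$. ∎

Given $H$ and $s>0$, take
$$\sigma_1=sf_H,\qquad\sigma_2=s(\Lambda'/\kappa)f_{-\mathrm iH}.\tag{12}$$
If $\upsilon>0$, set $\kappa=\Lambda'/\sqrt\upsilon$ and $\iota_1=\iota_2=1$. If $\upsilon=0$, take any $\kappa\ge\Lambda'$ and $(\iota_1,\iota_2)=(0,1)$. In both cases, substitution gives $U_j=(s\Lambda'/\kappa)^2V_j$.

For any feasible displacement $v$, the projection inequality $\langle\nabla U_j+d_j,v-d_j\rangle\ge0$ gives
$$-\langle\nabla U_j,v\rangle\le\|d_j\|\,(\|\nabla U_j\|+\|v\|).\tag{13}$$
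On a product domain, (13) holds block by block.

### C.1 Proof of Theorem 3.5

Choose $\Lambda'$ close to $\Lambda$ if $\upsilon>0$, and $\kappa$ large if $\upsilon=0$, so that Lemma 4.2 applies to $q$. Use (12) with $s=cL^{-2}$. For a small constant $c$, part (a) gives H2 with $B=1$.

By (13) in block $k$, $(-D_kV_j)_+\le CL^4\varrho_k\|d_j\|$. Part (c) now shows that every early pair has
$$\mathsf{Grad}>\epsilon_L:=c'L^{-8}\varrho^L .$$
Given small $\epsilon$, take the largest $L$ with $\epsilon_L\ge\epsilon$. Since $b>\varrho^{-q}$, we have $\epsilon^{-q}\le M-1$. Apply part (b), and average over the keys to obtain a fixed instance. ∎

### C.2 Proof of Proposition 3.4

Let $n=2m$ and $Z=\sum_{l=1}^n1/l$. Define $H:\mathbb R\to\mathbb C^n$ by
$$H_l(\theta)=\sqrt{\frac{1-l/n}{lZ}}\;e^{\mathrm il\theta/n}.$$
The map $H$ and its first two derivatives have norm at most one. Use (12) with a small constant $s$. Then $U_j$ is a constant multiple of $V_j$, so we may compute with $V_j$.

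Let $\Omega=\operatorname{diag}(l/n)$. The Fejér kernel $\mathcal F(x)=\sum_{|l|\le n}(1-|l|/n)e^{\mathrm ilx}$ is nonnegative and has $\mathcal F(0)=n$. For a measure with at most $m$ atoms, the diagonal terms give
$$\langle\bar H_j,\Omega\bar H_j\rangle=\frac{\iint\mathcal F((\theta-\theta')/n)\,d\nu_jd\nu_j-1}{2nZ}\ge\frac1{4mZ}.$$
Comparing each player with the other's measure gives $\mathsf{Gap}_{\mathcal N}\ge\|\bar H_1-\bar H_2\|^2$. Since $H'=\mathrm i\Omega H$,
$$\mathsf{Grad}\ge-\int V_1'\,d\nu_1=\kappa\langle\bar H_2,\Omega\bar H_1\rangle\ge\frac\kappa2\Big(\frac1{2mZ}-\mathsf{Gap}_{\mathcal N}\Big).$$
Finally, $Z=O(\log(2m))$. ∎

## D Proof of Theorem 3.3

Apply Lemma 4.2 with $\iota_1=\iota_2=0$, $\kappa=1$ and exponent $378q$. Put
$$\delta=\varrho^{3L},\qquad s=\delta^{14},\qquad\epsilon_L=s^9=\varrho^{378L}.$$
Take the largest $L$ with $\epsilon_L\ge\epsilon$. For small $\epsilon$, we have $\epsilon^{-q}\le M-1$ and $\epsilon^{-1/130}\le1/\delta$.

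**The instance.** Let $\tilde H=(1,H,\sqrt{32-\|H\|^2})$, which has constant norm. For large $L$, both $\tilde H$ and $D\tilde H$ are $\delta^{-1}$-Lipschitz.

The kernel $\mathsf k(\theta,\theta')=\exp(-\|\theta-\theta'\|^2/(2s^2))$ has a real unit-norm feature map whose first two derivatives are $O(s^{-1})$ and $O(s^{-2})$. Since $\Theta_0$ is compact, a finite-rank projection $\varphi$ of this map reproduces $\mathsf k$ and its first derivatives within $s^3$. The map $\varphi$ does not depend on the keys.

Let $\Theta$ be the product of $\Theta_0$ with the unit ball of this finite-dimensional feature space. Fix any $\Lambda'\in(1,\Lambda)$. Through Lemma C.1, and with real tensor products, define
$$\sigma_1(\theta,u)=s^3\,\varphi(\theta)\otimes\tilde H(\theta),\qquad\sigma_2(w,u)=\frac{s^{9/2}}{\Lambda'}\,u\otimes(1,-\mathrm i\delta^3H(w),0).$$
For large $L$, H2 holds with $B=1$. A query to these neurons can be answered by one query to $H$. By part (b) and averaging over the keys, it suffices to show that no early pair of primal width at most $1/\delta$ has $\mathsf{Grad}\le s^9$.

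Suppose such a pair exists. Let its primal atoms be $\theta_r$, with weights $a_r$. Write $\mathsf k_{rr'}=\mathsf k(\theta_r,\theta_{r'})$, and put
$$\omega(\theta,w)=\langle H(\theta),-\mathrm iH(w)\rangle,\qquad\Psi(w)=\sum_ra_r\big(1+\delta^3\omega(\theta_r,w)\big)\varphi(\theta_r).$$
The rescaled objective is
$$\mathcal J:=s^{-15/2}J=\int\langle u,\Psi(w)\rangle\,d\nu_2+\frac{\upsilon}{2s^{3/2}}\|s^{-3}f\|^2-\frac{s^{3/2}}2\|s^{-9/2}g\|^2.\tag{14}$$
By (13), feasible displacements of length at most $2$ cannot improve $\mathcal J$ for either player at a rate above $O(s^{3/2})$. We will find displacements that do.

**A tilted primal measure.** Let $Z^2=\sum_{r,r'}a_ra_{r'}\mathsf k_{rr'}$. The diagonal terms and the width bound give $Z^2\ge\delta$. Let $\tilde\nu_1$ be the probability measure that gives $\theta_r$ the weight $a_r\sum_{r'}a_{r'}\mathsf k_{rr'}/Z^2$. Since $\omega$ is bounded, $\|\Psi(w)\|=Z(1+O(\delta^3))$.

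**The variable $u$ is nearly optimal.** On a unit ball, consider an ascent step from $u$ along $G$, with $0<\|G\|\le1$, whose projected displacement has length $D$. Then
$$\big\|u-G/\|G\|\big\|\le3D/\|G\| .$$
This is trivial if $D\ge\|G\|$. Otherwise the new point has unit norm and $G$ is within $D$ of a positive multiple of it, which gives the bound.

Here $G=s^{15/2}(\Psi(w)+O(s^{3/2}))$. Therefore
$$\int\big\|u-\Psi(w)/\|\Psi(w)\|\big\|\,d\nu_2=O(s^{3/2}/\delta).\tag{15}$$

**Two kinds of motion.** Join two primal atoms when their distance is at most $\sqrt s$, and call the connected components *clusters*. By the width bound, each cluster has diameter at most $\sqrt s/\delta=\delta^6$. We consider two kinds of motion, both with speeds at most $2$: moving the dual coordinates $w$, and translating each primal cluster rigidly.

In either motion, $\mathsf k_{rr'}$ is constant within a cluster. Between clusters, $\mathsf k_{rr'}$ and its derivative are $O(s^3)$. Differentiating $\|\Psi\|^2$ gives
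$$\frac d{dt}\|\Psi(w)\|=\delta^3Z\Big[\int\dot\omega\,d\tilde\nu_1+O(\delta^2)\Big].$$
Since $\|\dot\Psi\|=O(1/s)$, (15) shows that the first term of (14) changes at the rate $\int\frac d{dt}\|\Psi\|\,d\nu_2+O(\sqrt s/\delta)$. The last term changes at rate $O(s^{3/2})$.

For the middle term, use $\langle\tilde H(\theta_r),\tilde H(\theta_{r'})\rangle=33-\frac12\|\tilde H(\theta_r)-\tilde H(\theta_{r'})\|^2$. Two atoms in one cluster have the same velocity, so this quantity changes at rate $O(\|\theta_r-\theta_{r'}\|^2/\delta^2)$. Also $\mathsf k_{rr'}\|\theta_r-\theta_{r'}\|^2=O(s^2)$. Hence the middle term changes at rate $O(\sqrt s/\delta^2)=O(\delta^5)$. Altogether,
$$\dot{\mathcal J}=\delta^3Z\iint\dot\omega\,d\tilde\nu_1d\nu_2+O(\delta^5).\tag{16}$$

**An improving motion.** Apply Lemma 4.2(c) to $\tilde\nu_1$ and the $w$-marginal of $\nu_2$. Their potentials are $V_1=\int\omega(\cdot,w)\,d\nu_2$ and $V_2=-\int\omega(\theta,\cdot)\,d\tilde\nu_1$. Since $L^{-4}\varrho_k^2\ge\delta$, one of the following holds for some $k$.

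- $\int(-D_kV_2)_+\,d\nu_2\ge\delta$. Move each dual atom with $D_kV_2<0$ along $\varrho_ke_k-w_k$. The double integral in (16) is then at least $\delta$.
- $\int(-D_kV_1)_+\,d\tilde\nu_1\ge\delta$. Choose one atom $\theta^*$ in each cluster. If $D_kV_1(\theta^*)<0$, translate that cluster by $(\varrho_k-\delta^6)e_k-\theta_k^*$ in block $k$. This is feasible for all its atoms. Within a cluster, both $D_kV_1$ and the derivative of $V_1$ along this translation are within $O(\delta^5)$ of $D_kV_1(\theta^*)$. The double integral is therefore at most $-\delta/2$.

Since $Z\ge\sqrt\delta$, in either case one player improves $\mathcal J$ at a rate of at least $\delta^{9/2}/2-O(\delta^5)$. For large $L$ this exceeds the permitted rate $O(s^{3/2})=O(\delta^{21})$, a contradiction. ∎
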